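# Monotone inclusions and common fixed points when each mapping has its own unknown $M$-norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study common solutions of a monotone inclusion and finitely many fixed point problems in $\mathbb R^d$ when each mapping is adapted to its own unknown $M$-norm. An algorithm may evaluate the mappings. It knows a bound $\kappa$ on the condition numbers of the matrices $M$ and a bound $R$ on the norm of some common solution. For pseudocontractive mappings with a known Lipschitz bound, we give a deterministic algorithm that makes all residuals at most $\varepsilon$. This class includes nonexpansive mappings and preconditioned forward-backward operators. The number of evaluations and real arithmetic operations is polynomial in $d$, the number of mappings, and the logarithms of $\kappa$, $R/\varepsilon$ and the Lipschitz bound. For $\xi$-demimetric mappings and $\kappa>1$, we find a sharp threshold $\varepsilon_*=(\kappa-1)R/((1-\xi)\sqrt\kappa)$. Above it, a dimension-free number of evaluations suffices. Below it, even randomized algorithms need exponentially many evaluations in $d$, already for two Lipschitz mappings.

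**Keywords:** common fixed point; monotone inclusion; demimetric mapping; unknown norm; oracle complexity

**Mathematics Subject Classification:** 47H05, 47H10, 47J25, 65Y20, 90C25

## 1. Introduction

Let $A$ be a cocoercive operator and $B$ a maximal monotone operator on a real Hilbert space $H$. The monotone inclusion problem is to

$$\text{find }\zeta\in H\text{ with }0\in(A+B)\zeta. \tag{1.1}$$

Its standard solver is forward-backward splitting, which goes back to Lions and Mercier [1]. Lorenz and Pock [2] studied an inertial version built on the preconditioned operator

$$J=(I+\lambda M^{-1}B)^{-1}(I-\lambda M^{-1}A), \tag{1.2}$$

which is nonexpansive in the norm defined by $M$ when $A$ is $M$-cocoercive and $0<\lambda\le1$. Dixit et al. [3] used $J$ in a multistep scheme. Altiparmak and Karahan [4] added a contraction $h$ to obtain strong convergence. Anjali et al. [5] then asked for a solution of (1.1) that is also fixed by mappings $S_1,\dots,S_N$. They introduced demimetric mappings with respect to the $M$-norm and proposed the iteration

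$$\begin{cases}\varphi_n=\zeta_n+\epsilon_n(\zeta_n-\zeta_{n-1}),\\ \upsilon_n=(1-\alpha_n)\varphi_n+\alpha_nJ\varphi_n,\\ \psi_n=J((1-\beta_n)\upsilon_n+\beta_nJ\upsilon_n),\\ \zeta_{n+1}=\gamma_nh(\zeta_n)+(1-\gamma_n-\delta_n)J\psi_n+\dfrac{\delta_n}{N}\displaystyle\sum_{i}\big((1-q_n)\psi_n+q_nS_i\psi_n\big).\end{cases} \tag{1.3}$$

This iteration uses only values of the mappings, but its analysis requires one matrix $M$ to serve all of them. A preconditioner chosen for $A$ need not suit $S_i$, and mappings that come from different models need not share a norm. Without a shared norm, (1.3) can diverge (Section 4). We ask whether any efficient method can find a common solution when each $S_i$ has its own unknown matrix $M_i$.

The problem becomes easy if either difficulty is removed. For demimetric mappings with a shared norm, relaxed steps decrease the distance to every common solution, whether or not the norm is known. If the norms differ but are known, then $M_i(\zeta-S_i\zeta)$ separates $\zeta$ from the solution set. Censor and Elfving [6] gave an early method that combines projections in different known geometries.

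For one mapping, algorithms polynomial in $d$ and $\log(1/\varepsilon)$ are known. Huang et al. [7] treated Euclidean nonexpansive mappings, and Anagnostides et al. [8] treated variational inequalities under the Minty condition. The closest result is due to Daskalakis et al. [9, Section 4.1]. They handle a single self-mapping that is nonexpansive in an unknown norm $\|P\cdot\|_q$, with $q$ a bounded even integer. This covers one unknown $M$-norm. It produces some approximate fixed point, but does not provide a way to intersect fixed point sets or to optimize over them. We know of no polynomial algorithm for two mappings with different unknown norms.

Our contributions are the following.

- For a Lipschitz mapping that is pseudocontractive in an unknown $M$-norm, we compute Euclidean hyperplanes that separate points of large residual from its fixed points in a given ball. Only values of the mapping are used (Lemma 3.6).
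- For finite families of such mappings, we compute an approximate common fixed point at polynomial cost in real arithmetic. The point can be selected by a convex objective or a monotone variational inequality (Theorem 3.1).
- We show that no such result holds for demimetric mappings, and we determine the exact accuracy $\varepsilon_*$ at which the difficulty begins (Theorem 3.2).

For fixed $\kappa>1$, $\xi$, $\varepsilon/R$ and $N\ge2$, the number of evaluations behaves as follows.

| Mappings | $\varepsilon>\varepsilon_*$ | $\varepsilon<\varepsilon_*$ |
|---|---|---|
| $\xi$-strictly pseudocontractive | bounded in $d$ | polynomial in $d$; at least linear for deterministic algorithms |
| $\xi$-demimetric | bounded in $d$ | at least exponential in $d$, even with randomization |

Several ingredients have precedents. Yudin and Nemirovski reduced optimization to membership testing for a convex body with a known inner ball; see [10, Section 4.3] and [11]. That reduction does not apply directly here, because a fixed point set may have no interior and sets of approximate fixed points need not be convex. We work instead with a chain of convex sets, related to Bruck's convex approximation property [12]. Our final averaging step uses the accuracy certificates of Nemirovski et al. [13].

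## 2. Preliminaries

From now on $H=\mathbb R^d$ with $d\ge2$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B$ is its closed unit ball.

**Definition 2.1.** For $\kappa\ge1$, let $\mathcal M_\kappa$ be the set of symmetric matrices with $I\preceq M\preceq\kappa I$. Put $\langle x,y\rangle_M=\langle x,My\rangle$ and $\|x\|_M^2=\langle x,x\rangle_M$. Thus $\|x\|\le\|x\|_M\le\sqrt\kappa\|x\|$.

**Definition 2.2.** Let $S:H\to H$, $F=I-S$ and $\xi<1$. With respect to the $M$-norm, $S$ is called

(i) *$\xi$-demimetric* [5] if $Fix(S)\ne\emptyset$ and
$$\langle Fx,x-z\rangle_M\ge\tfrac{1-\xi}2\|Fx\|_M^2\quad\text{for all }x\in H,\ z\in Fix(S);$$

(ii) *$\xi$-strictly pseudocontractive* if
$$\langle Fx-Fy,x-y\rangle_M\ge\tfrac{1-\xi}2\|Fx-Fy\|_M^2\quad\text{for all }x,y\in H;$$

(iii) *pseudocontractive* if $\langle Fx-Fy,x-y\rangle_M\ge0$ for all $x,y\in H$.

Nonexpansiveness is (ii) with $\xi=0$. Property (ii) implies (iii), and it implies (i) when a fixed point exists. For $M\in\mathcal M_\kappa$, it also makes $F$ Lipschitz with Euclidean constant $2\sqrt\kappa/(1-\xi)$.

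**Definition 2.3.** An *$\varepsilon$-solution* for $S_1,\dots,S_N$ is a point $\zeta$ with $\max_i\|\zeta-S_i\zeta\|\le\varepsilon$. The *cost* of an algorithm counts evaluations of the given mappings, exact arithmetic operations, square roots and comparisons. Our lower bounds count evaluations only.

**Lemma 2.1.** [3] *Let $B$ be maximal monotone, and suppose that $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|_{M^{-1}}^2$ for all $x,y$. For $0<\lambda\le1$, the operator $J$ in (1.2) is nonexpansive in the $M$-norm, and $Fix(J)=(A+B)^{-1}(0)$.*

An inclusion (1.1), with its own preconditioner, is therefore one more member of the family.

A *cut* of an ellipsoid $x_0+X\mathbb B\subset\mathbb R^n$ is a closed half-space whose interior misses some point of $x_0+\frac1{2n}X\mathbb B$.

**Lemma 2.2.** [10, Section 3.3] *Let $n\ge2$. Given an ellipsoid and a cut, one can compute, at cost polynomial in $n$, an ellipsoid that contains their intersection and has at most $e^{-1/(20n)}$ times the original volume. Starting from a ball of radius $R_0$, the ellipsoid obtained after more than $20n^2\ln(R_0/r)$ cuts contains no ball of radius $r$.*

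We call this iteration the *ellipsoid method*.

**Lemma 2.3.** (Kantorovich) *For $M\in\mathcal M_\kappa$ and $g\in H$,*
$$2\sqrt\kappa\,\|g\|\|Mg\|\le(\kappa+1)\langle g,Mg\rangle .$$

Indeed, $(M-I)(\kappa I-M)\succeq0$ gives $\|Mg\|^2+\kappa\|g\|^2\le(\kappa+1)\langle g,Mg\rangle$.

**Lemma 2.4.** [14, Lemma 2.2] *If $\hat\theta$ is uniform on the unit sphere of $\mathbb R^n$, $u\in\mathbb R^n$ and $0<\nu<1$, then $\Pr(\langle\hat\theta,u\rangle>\nu\|u\|)\le e^{-n\nu^2/2}$.*

## 3. Main results

Write $\Omega=\bigcap_iFix(S_i)$. Our algorithm is given $\kappa,\ell\ge1$ and $R\ge\varepsilon>0$, and works under the following assumptions.

- **(A1)** Each $S_i:H\to H$ is pseudocontractive with respect to some unknown $M_i\in\mathcal M_\kappa$, and $I-S_i$ is $\ell$-Lipschitz.
- **(A2)** $\Omega\cap R\mathbb B\ne\emptyset$.
- **(A3)** A mapping $\Phi:2R\mathbb B\to\mathbb B$ can be evaluated.

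The mapping $\Phi$ selects among solutions, and one may take $\Phi=0$. Replacing $S_i$, $\Phi$ and $\varepsilon$ by $S_i(R\,\cdot)/R$, $\Phi(R\,\cdot)$ and $\varepsilon/R$, we assume that $R=1$.

**Algorithm 3.1.** Set
$$\varepsilon_1=\frac{\varepsilon^2}{24\ell\kappa^2},\qquad \mu=\frac{\varepsilon_1}{16\ell},\qquad r_0=\frac{\varepsilon\mu}{16},\qquad T=20d^2\lceil\log_2(2/r_0)\rceil .$$
Run $T$ steps of the ellipsoid method from $2\mathbb B$. At step $t$, let $\zeta_t$ be the center and apply the first rule that fits.

1. If $\|\zeta_t\|>1+\mu$, put $c_t=\zeta_t/\|\zeta_t\|$ and redefine $\zeta_t=(1+\mu)c_t$.
2. If $\|\zeta_t-S_i\zeta_t\|>\varepsilon_1$ for some $i$, obtain $c_t$ from Lemma 3.6, applied to $S_i$, $\zeta_t$ and $\varepsilon_1$.
3. Otherwise call $t$ *productive* and put $c_t=\Phi\zeta_t$. If $c_t=0$, return $\bar\zeta=\zeta_t$.

Use the cut $\{z:\langle c_t,\zeta_t-z\rangle\ge0\}$. After the last step, find weights $w_t\ge0$ with sum $1$ such that
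$$\Delta(w):=\sum_tw_t\langle c_t,\zeta_t\rangle+\Big\|\sum_tw_tc_t\Big\|\le2r_0 . \tag{3.1}$$
Return the weighted mean $\bar\zeta$ of the productive points, with their weights normalized to sum to $1$.

The main work is to implement rule 2. In Lemmas 3.1–3.6, $S$ is one mapping satisfying (A1), with unknown matrix $M$. We write
$$F=I-S,\qquad C=Fix(S)\cap\mathbb B\ne\emptyset,\qquad R_1=7\kappa^2 .$$

The first lemma evaluates a resolvent. It is a variant of the single-mapping result in [9], and we prove the form we need.

**Lemma 3.1.** *Let $\|x\|\le4\kappa$, $\lambda\ge1$ and $0<\omega\le1$. At cost polynomial in $d$ and $\log(2\kappa\ell\lambda/\omega)$, one can find $y$ with $\|y-x+\lambda Fy\|\le\omega$. Every such $y$ lies in $R_1\mathbb B$.*

*Proof.* The mapping $\Psi y=y-x+\lambda Fy$ is $2\lambda\ell$-Lipschitz and satisfies
$$\langle\Psi y-\Psi y',y-y'\rangle_M\ge\|y-y'\|_M^2 .$$
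It has a zero $y^*$ by Minty's theorem [15]. For $z\in C$ we get $\|y-z\|_M\le\|\Psi y+x-z\|_M$. Hence $\|\Psi y\|\le1$ implies $\|y\|\le1+\sqrt\kappa(4\kappa+2)\le R_1$.

Run the ellipsoid method on pairs $(P,b)$, where $P$ is a symmetric matrix with the Frobenius norm and $b\in H$. Start from the ball of radius $\kappa(\sqrt d+R_1)+1$. At a center $(P,b)$, proceed as follows.

- If $P-I/2$ is not positive definite, Gaussian elimination gives $v\ne0$ with $\langle Pv,v\rangle\le\|v\|^2/2$. Use the cut $\langle P'v,v\rangle\ge\|v\|^2/2$.
- Otherwise, if $\|b\|>2\kappa R_1$, use the cut $\langle b,b'\rangle\le\|b\|^2$.
- Otherwise put $y=P^{-1}b$, so that $\|y\|\le4\kappa R_1$. Return $y$ if $\|\Psi y\|\le\omega$. If not, use the cut $\langle\Psi y,P'y-b'\rangle\ge0$, whose boundary contains the center.

When the last cut is used,
$$\langle\Psi y,My-My^*\rangle\ge\|y-y^*\|^2\ge\frac{\omega\|\Psi y\|}{4\lambda^2\ell^2}.$$
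Since $\|y\|+1\le5\kappa R_1$, every cut contains the ball of radius $\omega/(20\kappa R_1\lambda^2\ell^2)$ about $(M,My^*)$. Lemma 2.2 bounds the number of steps. ∎

Next we show that resolvents behave like $M$-projections onto a chain of convex sets, except that each answer may lie one set further along the chain.

**Lemma 3.2.** *Let $0<\eta\le1$ and $n\in\mathbb N$. There are compact convex sets $C\subset K_0\subset\dots\subset K_{n+1}$ with the following property. For $\|x\|\le4\kappa$ and $0\le j\le n$, one can compute $y=\Pi_j(x)\in K_{j+1}$ such that $\|Fy\|\le\eta$ and, for all $p\in K_j$,*
$$\langle x-y,p-y\rangle_M\le\eta^2, \tag{3.2}$$
$$\|x-y\|_M^2+\|y-p\|_M^2\le\kappa\|x-p\|^2+2\eta^2 . \tag{3.3}$$
*The cost is polynomial in $d$, $n$ and $\log(2\kappa\ell/\eta)$.*

*Proof.* Put $\Theta=12\kappa R_1^2/\eta^2$, $\lambda_j=\Theta^{n+1-j}$ and
$$K_j=\{p\in R_1\mathbb B:\ \lambda_j\langle Fv,p-v\rangle_M\le\eta^2/2\ \text{ for all }v\in R_1\mathbb B\}.$$
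These sets are compact, convex and increasing. They contain $C$ by pseudocontractivity.

Let $y=\Pi_j(x)$ be the output of Lemma 3.1 for $\lambda=\lambda_j$ and $\omega=\eta^2/(4\kappa R_1)$. Then $\lambda_j\|Fy\|\le3R_1$, so $\|Fy\|\le\eta$. For $v\in R_1\mathbb B$,
$$\lambda_{j+1}\langle Fv,y-v\rangle_M\le\lambda_{j+1}\langle Fy,y-v\rangle_M\le6\kappa R_1^2/\Theta=\eta^2/2 .$$
Thus $y\in K_{j+1}$. For $p\in K_j$,
$$\langle x-y,p-y\rangle_M\le\lambda_j\langle Fy,p-y\rangle_M+2\kappa R_1\omega\le\eta^2 .$$
Expanding $\|x-p\|_M^2$ gives (3.3). ∎

The next lemma captures the shape of $C$ down to an arbitrarily small scale $s$. It is essential that the distortion
$$G=(2000\,d\kappa^3)^d$$
does not depend on $s$. By a *box* we mean a rectangular box centered at the origin, in any orientation.

**Lemma 3.3.** *Let $0<s<1$, $\eta=s/4$ and $n\ge d$. With $O(d^2)$ calls to the maps $\Pi_j$ and further cost polynomial in $d$, one can find $m\in3\kappa\mathbb B$ and a box $U\supset s\mathbb B$ such that*
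$$m+U\subset K_{d+1}+s\sqrt d\,\mathbb B,\qquad C+s\mathbb B\subset m+GU . \tag{3.4}$$

*Proof.* Put $\Gamma=28\sqrt d\,\kappa^{3/2}$ and $G_j=2\kappa(8\Gamma)^j$. At stage $j$ we hold a point $m$, a number $r\in(s,16^{-j}]$, a $j$-dimensional subspace $V$, and a box $E\subset V$, such that
$$V\cap r\mathbb B\subset E,\qquad m+E\subset K_{j+1},\qquad C-m\subset G_j(E+r\mathbb B). \tag{3.5}$$

Start with $m=\Pi_0(0)$, $r=1$ and $V=E=\{0\}$. By (3.3), $\|m\|\le2\kappa$ and (3.5) holds. On entering stage $j\ge1$, the point $m$ will move by at most $16^{-j}$. Hence $\|m\|\le3\kappa$ throughout.

Suppose that $j<d$. For each $e$ in an orthonormal basis of $V^\perp$ and each sign, compute
$$x=m\pm\frac{r}{4\sqrt\kappa}\,e,\qquad y=\Pi_{j+1}(x).$$
Let $\sigma$ be the largest of the distances $\operatorname{dist}(y-m,V)$, and put $\bar\sigma=\max\{\sigma,s\}$. We claim that
$$C-m\subset\Gamma G_j(E+\bar\sigma\mathbb B). \tag{3.6}$$

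Let $\pi$ be the $M$-orthogonal projection onto $V$, and put $\pi'=I-\pi$. Fix one pair $(x,y)$ and write $a=x-y$. Taking $p=m$ in (3.3) gives $\|a\|_M\le r/2$ and $\|y-m\|_M\le r/2$. Therefore
$$\pi(y-m)\in\tfrac12E,\qquad\|\pi'(y-m)\|_M\le\sqrt\kappa\,\sigma .$$
Put $\alpha=\max_{v\in E}\langle a,v\rangle_M$. By (3.2), every $p\in K_{j+1}$ satisfies
$$\langle a,p-m\rangle_M\le\eta^2+\langle a,y-m\rangle_M\le\tfrac12\alpha+\sqrt\kappa\,r\bar\sigma .$$
Maximizing over $p\in m+E$ gives $\alpha\le2\sqrt\kappa\,r\bar\sigma$. Hence $\langle a,p-m\rangle_M\le2\sqrt\kappa\,r\bar\sigma$ on $K_{j+1}$.

Now let $z\in C$ and $w=\pi'(z-m)$. By (3.5),
$$\pi(z-m)\in2\sqrt\kappa\,G_jE,\qquad\|w\|_M\le\sqrt\kappa\,G_jr .$$
It follows that
$$\begin{aligned}\langle x-m,w\rangle_M&=\langle a,z-m\rangle_M-\langle a,\pi(z-m)\rangle_M+\langle\pi'(y-m),w\rangle_M\\&\le2\sqrt\kappa\,r\bar\sigma+4\kappa G_jr\bar\sigma+\kappa G_jr\bar\sigma\le7\kappa G_jr\bar\sigma .\end{aligned}$$
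This holds for every $e$ and both signs, so $|\langle e,Mw\rangle|\le28\kappa^{3/2}G_j\bar\sigma$. Since $Mw\in V^\perp$, we obtain $\|w\|\le\|Mw\|\le\Gamma G_j\bar\sigma$. This proves (3.6).

If $\sigma\le8s$, stop. Otherwise choose $y$ attaining $\sigma$, and write $y-m=v+u$ with $v\in V$ and $u\perp V$. Since $-v\in E$, the midpoint $m+u/2$ of $y$ and $m-v$ lies in $K_{j+2}$. Put
$$m'=m+u/8,\quad V'=V+\mathbb Ru,\quad E'=\tfrac12E+[-u/8,u/8],\quad r'=\sigma/8 .$$
Then $s<r'\le r/16$ and $V'\cap r'\mathbb B\subset E'$. Also,
$$m'+E'=\tfrac12(m+E)+\tfrac12[m,m+u/2]\subset K_{j+2}.$$
By (3.6),
$$C-m'\subset\Gamma G_j(2E'+8r'\mathbb B)+E'\subset G_{j+1}(E'+r'\mathbb B).$$
So (3.5) holds at stage $j+1$.

When we stop, or reach $j=d$, let $U$ be the sum of $E$ and a cube of half-edge $s$ in $V^\perp$. Then $s\mathbb B\subset U$, and the first inclusion in (3.4) holds. From (3.6), or from (3.5) if $j=d$, we get $C-m\subset2G_dU$. The second inclusion follows because $2G_d+1\le G$. ∎

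We now build a convex function from the chain. Given $0<\varepsilon\le1$, define in this order
$$W=\frac{80\ell\kappa^2G}{\varepsilon},\qquad\Lambda=\lceil\log_2W\rceil,\qquad\beta=\frac{10^{-5}}{(d\Lambda)^3},\qquad\rho=1+\beta,$$
$$L=\min\{l\in\mathbb N:\rho^l\ge W\},\qquad s=\frac{\varepsilon}{4\ell\sqrt d\,(2\kappa)^L}\le\frac{\varepsilon}{8\ell}.$$
In Lemmas 3.4–3.6, *polynomial* means polynomial in $d$ and $\log(2\kappa\ell/\varepsilon)$. The numbers $\Lambda$, $1/\beta$, $L$ and $\log(1/s)$ are polynomially bounded.

Apply Lemmas 3.2 and 3.3 with $\eta=s/4$ and $n=d+L$. The explicitly known set
$$Q=2\mathbb B\cap(m+GU)$$
contains $C+s\mathbb B$.

**Lemma 3.4.** *There is a convex function $f:H\to[G,\infty)$ such that:*

(i) *$f=G$ on $C+s\mathbb B$, and $f\le2WG$ on $Q$;*

(ii) *$\|Fx\|\le\varepsilon$ on the compact convex set $D=\{x\in Q:f(x)\le8G\}$;*

(iii) *for $x\in Q$, a number $\tilde f(x)\in[f(x)/\rho,\ \rho f(x)]$ can be computed at polynomial cost.*

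*Proof.* For $1\le l\le L+1$, put
$$s_l=s\sqrt d\,(2\kappa)^{l-1},\qquad Y_l=K_{d+l}+s_l\mathbb B .$$
These convex bodies increase with $l$. The body $Y_1$ contains both $m+U$ and $C+s\mathbb B$. Define
$$g_l(x)=\inf\{t>0:m+(x-m)/t\in Y_l\},\qquad f=\max\Big\{G,\ \max_{1\le l\le L}\rho^l(g_l-1)\Big\}.$$
Each $g_l$ is finite and convex, so $f$ is too.

(i) We have $g_l\le1$ on $C+s\mathbb B$ and $g_l\le G$ on $Q$. Moreover, $\rho^L\le2W$.

(ii) If $x\in D$, then $g_L(x)\le1+8G/W$ and $\|x-m\|\le5\kappa$. Hence
$$\operatorname{dist}(x,K_{d+L})\le\frac{40\kappa G}{W}+s_L=\frac{5\varepsilon}{8\ell\kappa}.$$
For $y=\Pi_{d+L}(x)$, inequality (3.3) gives $\|x-y\|\le5\varepsilon/(8\ell)+2\eta$. Thus $\|Fx\|\le\eta+\ell\|x-y\|\le\varepsilon$.

(iii) Say that a point $p\in4\kappa\mathbb B$ *passes test $l$* if $\|p-\Pi_{d+l}(p)\|\le s_{l+1}$. By (3.3), every such point in $Y_l$ passes. Every point that passes lies in $Y_{l+1}$.

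For each $l\le L$, apply this test to $p(t)=m+(x-m)/t$, where $1\le t\le G$. The point $p(G)$ passes. If $p(1)$ passes, put $t_l=1$. Otherwise bisect $[1,G]$, keeping a failing lower endpoint and a passing upper endpoint, until the interval has length at most $\beta\rho^{-L}$. Let $t_l$ be its upper endpoint. In both cases,
$$g_{l+1}(x)\le t_l\le\max\{1,g_l(x)\}+\beta\rho^{-L}.$$

Set $\tilde f(x)=\max\{G,\max_{l\le L}\rho^l(t_l-1)\}$. The upper bound on $t_l$ gives $\tilde f(x)\le f(x)+\beta\le\rho f(x)$. For $2\le l\le L$, the lower bound gives
$$\rho^l(g_l(x)-1)\le\rho\cdot\rho^{l-1}(t_{l-1}-1)\le\rho\tilde f(x).$$
For $l=1$, we have $\rho(g_1(x)-1)\le\rho G\le\rho\tilde f(x)$. Hence $f(x)\le\rho\tilde f(x)$. ∎

Consecutive bodies $Y_l$ may differ greatly, and the tests do not distinguish between them. The slowly growing weights turn this uncertainty into a small relative error.

**Lemma 3.5.** *For every $c\in H$, one can compute at polynomial cost a point $y\in D$ such that $\langle c,z-y\rangle\le s\|c\|$ for all $z\in C$.*

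*Proof.* We may assume $c\ne0$, since the output for any other vector also serves for $c=0$. Run the ellipsoid method from $2\mathbb B$ for $20d^2\lceil\log_2(2/s)\rceil$ steps. At an ellipsoid $\mathcal E=x_0+X\mathbb B$, we inspect points
$$x(k)=x_0+\delta Xk,\qquad k\in\mathbb Z^d,\qquad\delta=53\sqrt d\,\Lambda\beta,$$
beginning with $k=0$. If an inspected point lies outside $Q$, we end the step with a half-space that contains $Q$ and misses that point. By (3.7) below, this is a cut. Otherwise there are two cases.

**Case 1.** Suppose that $\tilde f(x_0)\le4G$. Then $x_0\in D$. Record $x_0$ and use the cut $\langle c,x-x_0\rangle\ge0$.

**Case 2.** Suppose that $\tilde f(x_0)>4G$. Put $\vartheta=\ln\rho\in[\beta/2,\beta]$ and
$$\psi(k)=\ln\tilde f(x(k))-\vartheta\|k\|^2 .$$
Move from $k$ to a neighbor $k\pm e_j$ whenever this increases $\psi$ by at least $\vartheta$. These comparisons require only integer powers of $\rho$.

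Since $\tilde f\le4WG$ on $Q$, after $i$ moves we have $\vartheta(i+\|k\|^2)\le\Lambda$. So the search has polynomial length, and every inspected index $k'$ satisfies
$$\delta\|k'\|\le2\delta\sqrt{\Lambda/\vartheta}\le150\sqrt{d\Lambda^3\beta}\le\frac1{2d}. \tag{3.7}$$

Let $k$ be the final index. By Lemma 3.4(iii),
$$\frac{f(x(k\pm e_j))}{f(x(k))}\le\exp\big(\vartheta(4\pm2k_j)\big)\le1\pm2\vartheta k_j+13\vartheta\Lambda . \tag{3.8}$$
For the second inequality, the exponent $t$ satisfies $t^2\le8\vartheta\Lambda+32\vartheta^2\le9\vartheta\Lambda\le1$, so $e^t\le1+t+t^2$.

Let $f(x(k))\gamma$ be a subgradient of $v\mapsto f(x_0+Xv)$ at $\delta k$. By (3.8), $|\delta\gamma_j-2\vartheta k_j|\le13\vartheta\Lambda$ for every $j$. Therefore
$$\|\gamma-2\vartheta k/\delta\|\le13/53<1/4 .$$

Suppose that $\|v\|\le1$ and $x_0+Xv\in C+s\mathbb B$. The value of $f$ at this point is $G$, whereas $f(x(k))\ge\tilde f(x_0)/\rho>2G$. Hence $\langle\gamma,v-\delta k\rangle\le-1/2$. Since $\|v-\delta k\|\le2$, it follows that
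$$\langle k,v-\delta k\rangle<0 .$$
If $k=0$, then $\mathcal E$ misses $C+s\mathbb B$, and we end the run. Otherwise the inequality $\langle k,v-\delta k\rangle\le0$ defines a cut, by (3.7). We use this cut, which contains $\mathcal E\cap(C+s\mathbb B)$.

Finally, let $z$ maximize $\langle c,\cdot\rangle$ on $C$. Suppose that no recorded point $y$ satisfies $\langle c,z-y\rangle\le s\|c\|$. By induction, every ellipsoid then contains $z+s\mathbb B$, and the run does not end early. This contradicts Lemma 2.2. We return the recorded point with the largest value of $\langle c,y\rangle$. ∎

**Lemma 3.6.** *Let $0<\varepsilon\le1$, $x\in2\mathbb B$ and $\|x-Sx\|>\varepsilon$. At polynomial cost, one can compute a unit vector $c$ such that*
$$\langle c,x-z\rangle\ge\frac{\varepsilon}{16\ell}\quad\text{for all }z\in C .$$

*Proof.* Use Lemmas 3.4 and 3.5 with accuracy $\varepsilon/2$. Then $s\le\varepsilon/(16\ell)$ and $\operatorname{dist}(x,D)\ge\varepsilon/(2\ell)$. Since $D$ is convex, some unit vector $c^*$ satisfies $\langle c^*,x-y\rangle\ge\varepsilon/(2\ell)$ on $D$. As $\|x-y\|\le4$, every $c'$ within $\varepsilon/(16\ell)$ of $c^*$ satisfies
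$$\langle c',x-y\rangle\ge\frac{\varepsilon}{4\ell} \tag{3.9}$$
for all $y\in D$.

Run the ellipsoid method from $2\mathbb B$ in the variable $c'$. At a center $c$ with $\|c\|>2$, separate $c$ from $2\mathbb B$. At any other center, compute $y$ by Lemma 3.5. If $c$ violates (3.9) for this $y$, use (3.9) as the cut.

All these cuts contain the ball about $c^*$ described above. After polynomially many steps we therefore reach a center with $\|c\|\le2$ that satisfies (3.9) for its own $y$. For $z\in C$,
$$\langle c,x-z\rangle\ge\frac\varepsilon{4\ell}-2s\ge\frac\varepsilon{8\ell}.$$
Return $c/\|c\|$. ∎

**Theorem 3.1.** *Assume (A1)–(A3), and let $0<\varepsilon\le R$. Algorithm 3.1 is deterministic and has cost polynomial in $d$, $N$ and $\log(2\kappa\ell R/\varepsilon)$. It returns an $\varepsilon$-solution $\bar\zeta$ with $\|\bar\zeta\|\le R+\varepsilon$. Moreover, for every $z\in\Omega\cap R\mathbb B$:*

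(i) *if $\Phi$ is monotone in the Euclidean inner product, then $\langle\Phi z,\bar\zeta-z\rangle\le\varepsilon$;*

(ii) *if $\Phi$ selects subgradients of a convex function $\varphi$, then $\varphi(\bar\zeta)\le\varphi(z)+\varepsilon$.*

*Proof.* Take $R=1$. The conclusions are immediate if rule 3 returns a point, so suppose that it does not.

For each $z\in\mathbb B$, some step satisfies $\langle c_t,\zeta_t-z\rangle<r_0$. Otherwise $z+r_0\mathbb B$ would survive every cut, contrary to Lemma 2.2. Since
$$\Delta(w)=\max_{z\in\mathbb B}\sum_tw_t\langle c_t,\zeta_t-z\rangle,$$
the minimax theorem gives $\min_w\Delta(w)\le r_0$. The function $\Delta$ is explicit, convex and $3\sqrt T$-Lipschitz on the simplex. The usual ellipsoid method for convex minimization [10] therefore finds weights satisfying (3.1) at polynomial cost. Together with Lemma 3.6, this proves the cost bound.

Let $z\in\Omega\cap\mathbb B$. The quantity $\langle c_t,\zeta_t-z\rangle$ is at least $\mu$ at nonproductive steps and at least $-3$ at productive steps. If $p$ is the total productive weight, then $\mu(1-p)-3p\le2r_0$, so $p\ge\mu/8$. Consequently,
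$$\sum_{t\text{ productive}}\frac{w_t}{p}\langle\Phi\zeta_t,\zeta_t-z\rangle\le\frac{2r_0}{p}\le\varepsilon .$$
Monotonicity gives (i). The subgradient inequality and Jensen's inequality give (ii). Also, $\|\bar\zeta\|\le1+\mu$.

It remains to bound the residuals. Fix $i$, and put $F=I-S_i$, $M=M_i$ and $y=\bar\zeta-F\bar\zeta/(2\ell\kappa)$. Since $\|F\bar\zeta\|\le3\ell$, we have $\|\zeta_t-y\|\le6$. Lipschitz continuity and pseudocontractivity give
$$\frac{\|F\bar\zeta\|^2}{4\ell\kappa}\le\langle Fy,\bar\zeta-y\rangle_M\le\sum_{t\text{ productive}}\frac{w_t}p\langle F\zeta_t,\zeta_t-y\rangle_M\le6\kappa\varepsilon_1 .$$
Hence $\|F\bar\zeta\|\le\varepsilon$. ∎

Under (A1), each $Fix(S_i)$ is closed and convex [15]. We can therefore recover the viscosity solution that schemes such as (1.3) are designed to find.

**Corollary 3.1.** *Assume (A1) and (A2). Let $h$ be a Euclidean contraction, and let $\zeta^*=P_\Omega h(\zeta^*)$, where $P_\Omega$ is the Euclidean projection. Suppose that $\|\zeta^*\|\le R$. With $\Phi=(I-h)/(4R+\|h(0)\|)$, the output of Algorithm 3.1 converges to $\zeta^*$ as $\varepsilon\to0$.*

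*Proof.* The outputs are bounded. Any cluster point $\bar z$ lies in $\Omega\cap R\mathbb B$ and satisfies $\langle\Phi z,\bar z-z\rangle\le0$ on that set. Take $z=(\bar z+\zeta^*)/2$. Since $\langle\Phi\zeta^*,\bar z-\zeta^*\rangle\ge0$, we get $\langle\Phi z-\Phi\zeta^*,z-\zeta^*\rangle\le0$. Strong monotonicity of $\Phi$ forces $\bar z=\zeta^*$. ∎

The proof of Theorem 3.1 compares arbitrary pairs of points, whereas the demimetric inequality compares a point only with a fixed point. The next theorem shows that the weaker inequality is not enough.

**Theorem 3.2.** *Let $\kappa>1$, $\xi<1$, $R>0$ and*
$$\varepsilon_*=\frac{(\kappa-1)R}{(1-\xi)\sqrt\kappa}.$$
*Consider families in which each $S_i$ is $\xi$-demimetric with respect to an unknown $M_i\in\mathcal M_\kappa$, and $\Omega\cap R\mathbb B\ne\emptyset$.*

(i) *If $\varepsilon>\varepsilon_*$, a deterministic algorithm finds an $\varepsilon$-solution using at most*
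$$N\Big(1+\frac{4R^2}{(1-\xi)^2(\varepsilon-\varepsilon_*)^2}\Big)$$
*evaluations.*

(ii) *If $0<\varepsilon<\varepsilon_*$, every deterministic algorithm needs at least $\lfloor d/2\rfloor-1$ evaluations in the worst case, even for two affine $\xi$-strict pseudocontractions.*

(iii) *If $0<\varepsilon<\varepsilon_*$, there are $c,\ell>0$, depending only on $\kappa$, $\xi$ and $\varepsilon/R$, with the following property. Suppose that a randomized algorithm makes at most $n$ evaluations and finds an $\varepsilon$-solution with probability at least $1/2$ for every such family of two $\ell$-Lipschitz mappings. Then*
$$n\ge\tfrac14e^{c(d-1)}-1 .$$
*This remains true if each mapping is promised to have exactly one fixed point.*

*Proof.* Rescale the space, and multiply each $I-S_i$ by $(1-\xi)/2$. This reduces the theorem to $R=1$ and $\xi=-1$, where
$$\varepsilon_*=b:=\frac{\kappa-1}{2\sqrt\kappa}.$$

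(i) Fix $z\in\Omega\cap\mathbb B$ and start at $x=0$. Suppose that $\|x-z\|\le1$ and that some $g=x-S_ix$ has norm greater than $\varepsilon$. By Lemma 2.3, $M_ig$ is a positive multiple of $g+v$, where $v\perp g$ and $\|v\|\le b\|g\|$. The demimetric inequality becomes $\langle g+v,x-z\rangle\ge\|g\|^2$. Hence
$$\langle g,x-z\rangle\ge(\varepsilon-b)\|g\| .$$
The step $x\mapsto x-(\varepsilon-b)g/\|g\|$ thus decreases $\|x-z\|^2$ by at least $(\varepsilon-b)^2$. There can be at most $(\varepsilon-b)^{-2}$ such steps.

For both lower bounds, put $a=1+2b^2$. Given a linear map $Z$ with $\|Z\|\le1$, define
$$M_Z(u,w)=(au-bZ^{\mathsf T}w,\ w-bZu).$$
Its spectrum lies between the eigenvalues of $\begin{pmatrix}a&-b\\-b&1\end{pmatrix}$, which are $\frac{\kappa+1}{2\kappa}$ and $\frac{\kappa+1}2$. Thus $\frac12I\preceq M_Z\preceq\kappa I$, and a positive multiple of $M_Z$ belongs to $\mathcal M_\kappa$. Definition 2.2 is unaffected by such a multiple.

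(ii) We adapt the familiar stagnation example for nonsymmetric linear systems; compare [16]. Put $k=\lfloor d/2\rfloor$. If $d$ is odd, both mappings leave the last coordinate fixed. For an orthogonal $k\times k$ matrix $Z$ and a unit vector $e\in\mathbb R^k$, define
$$(I-S_\pm)(u,w)=\big(0,\ w\mp b(Zu-e)\big).$$
The inequality in Definition 2.2(ii) holds with equality for $M_{\pm Z}$ and $\xi=-1$. The common fixed point $(Z^{\mathsf T}e,0)$ has norm $1$.

Suppose that an algorithm makes at most $k-2$ evaluations. The $u$-components of its queries and its output span at most $k-1$ dimensions. As these vectors appear, define $Z$ on their span as a linear isometry into $e^\perp$. Afterwards extend $Z$ to an orthogonal matrix. At the output,
$$\max_\pm\|w\mp b(Zu-e)\|\ge b\|Zu-e\|\ge b>\varepsilon .$$

(iii) We construct mappings that appear to have their fixed points at two different places. Choose $\tau\in(\varepsilon/b,1)$ and put
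$$\nu=\frac{(1-\tau)b}{4(2+b+2b^2)},\qquad c_0=\kappa(1+b^4).$$
Write $x=(u,w)\in\mathbb R^{d-1}\times\mathbb R$. Let $\theta\in\mathbb R^{d-1}$ satisfy $t:=\|\theta\|^2\in[1-\nu,1]$. Set
$$M=M_{\theta^{\mathsf T}},\qquad z=(\theta,0),\qquad p=(0,-b),\qquad r=\|x-p\| .$$
Then
$$M(x-z)=\big(au-(a+bw)\theta,\ \ w-b\langle\theta,u\rangle+bt\big). \tag{3.10}$$

Call a vector $g$ *admissible at $x$* if $\langle g,x-z\rangle_M\ge\|g\|_M^2$. The admissible vectors at $x$ form a convex set. For a number $\delta\in(0,1]$ to be chosen later, we use three vector fields.

The first is $g_1=\delta(x-z)$, which is admissible everywhere.

The second is $g_2=\tau(x-p)$. By (3.10), $M(p-z)=(-(1+b^2)\theta,\,-b(1-t))$. If $r\ge b/2$ and $\langle\theta,u\rangle\le2\nu r$, then
$$\begin{aligned}\langle g_2,x-z\rangle_M-\|g_2\|_M^2&=\tau\big[(1-\tau)\|x-p\|_M^2+\langle x-p,M(p-z)\rangle\big]\\&\ge\tau r\big[(1-\tau)b/4-2\nu(1+b^2)-b\nu\big]=0 .\end{aligned}$$
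So $g_2$ is admissible at these points.

The third is defined for $r\le b$, where $a+bw\ge1$. Put
$$v(x)=\Big(-\frac{bu}{a+bw},\ 1\Big),$$
so that $\|v(x)\|_M^2\le c_0$. In the inner product of $v(x)$ with (3.10), the terms containing $\langle\theta,u\rangle$ cancel:
$$q(x):=\langle v(x),x-z\rangle_M=bt+w-\frac{ab\|u\|^2}{a+bw}. \tag{3.11}$$
Hence $g_3=\delta\operatorname{sign}(q)\,v$ is admissible when $|q|\ge c_0\delta$. We take $\operatorname{sign}(0)=1$.

Let $\chi(y)=\min\{1,\max\{0,y-1\}\}$, and define
$$\omega_2=\chi\Big(\frac{2r}b\Big)\Big[1-\chi\Big(\frac{\langle\theta,u\rangle}{\nu r}\Big)\Big],\qquad\omega_3=\Big[1-\chi\Big(\frac{2r}b\Big)\Big]\chi\Big(\frac{|q|}{c_0\delta}\Big),$$
$$F=(1-\omega_2-\omega_3)g_1+\omega_2g_2+\omega_3g_3 .$$
Here $\omega_2=0$ for $r\le b/2$ and $\omega_3=0$ for $r\ge b$. Every field with positive weight is admissible, so $Fx$ is admissible. In particular, $Fz=0$. For $x\ne z$, every field with positive weight is also nonzero, so $\langle Fx,x-z\rangle_M>0$. Thus $S_+=I-F$ is $(-1)$-demimetric with respect to $M$, and $Fix(S_+)=\{z\}$.

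The Lipschitz constant of $F$ is bounded in terms of $\kappa$ and $\tau$ alone. Indeed, $\omega_2$ vanishes for $r\le b/2$ and has local Lipschitz constant $O(1/r)$ elsewhere, while $g_1$ and $g_2$ have size $O(r)$ there. The functions $\omega_3$ and $\omega_3\operatorname{sign}(q)$ are $O(1/\delta)$-Lipschitz and supported in $\{r\le b\}$. On that ball, $g_1$ and $\delta v$ have size and Lipschitz constant $O(\delta)$.

Let $P(u,w)=(u,-w)$ and $S_-=PS_+P$. This mapping has the same properties with respect to $PMP$, and the same fixed point. An evaluation of $S_-$ is an evaluation of $F$ at a reflected point. By symmetry, we may assume that the algorithm's output has $w\ge0$.

Call $x$ *quiet* if $\langle\theta,u\rangle\le\nu\|u\|$ and, in case $r\le b$, also $|q(x)|\ge2c_0\delta$. At quiet points,
$$Fx=\chi(2r/b)\,\tau(x-p)+[1-\chi(2r/b)]\,\delta\operatorname{sign}(q(x))\,v(x). \tag{3.12}$$
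A quiet output has $r\ge b$, so its residual is at least $\tau b>\varepsilon$.

Choose $\theta=\sqrt t\,\hat\theta$, where $t$ is uniform on $[1-\nu,1]$ and $\hat\theta$ is an independent uniform unit vector. Fix the algorithm's random seed, and run it with all answers given by (3.12). By (3.11), its queries and output are independent of $\hat\theta$. By Lemma 2.4, the first condition for quietness fails at one of these points with probability at most $(n+1)e^{-(d-1)\nu^2/2}$.

Each query has at most two possible answers. Hence all possible queries and outputs form a set of fewer than $2^{n+1}$ points, independent of $t$. At each of them, (3.11) shows that the second condition fails with probability at most $4c_0\delta/(b\nu)$. Choose $\delta$, independently of the seed, so that $2^{n+3}c_0\delta/(b\nu)\le1/4$.

If all queries and the output are quiet, this run agrees with the run on $S_\pm$, and the algorithm fails. Averaging over the seed gives
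$$\tfrac12\le\tfrac14+(n+1)e^{-(d-1)\nu^2/2}.$$
This proves (iii) with $c=\nu^2/2$. ∎

## 4. Numerical example

The following example, computed exactly, shows the effect of different norms on (1.3). Let $H=\mathbb R^2$ and
$$S_\pm=\frac13\begin{pmatrix}4&\mp2\\ \pm2&-1\end{pmatrix},\qquad M_\pm=\begin{pmatrix}5&\mp4\\ \mp4&5\end{pmatrix}\in\mathcal M_9 .$$
The mapping $S_\pm$ is the $M_\pm$-orthogonal projection onto the line spanned by $(2,\pm1)$. Each is therefore nonexpansive in its own norm, and $\Omega=\{0\}$. However,
$$\tfrac12(S_++S_-)=\operatorname{diag}(4/3,-1/3).$$

In (1.3), take $A=B=0$, $h=0$, $\epsilon_n=0$, $q_n=1$, $\alpha_n=\beta_n=\delta_n=1/2$, $\gamma_n=1/(6n)$ and $\zeta_0=\zeta_1=(1,0)$. Then $\zeta_n=(u_n,0)$ with
$$u_{n+1}=\Big(\frac76-\frac1{6n}\Big)u_n .$$

**Table 1.** First iterates of (1.3).

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $u_n$ | $1$ | $1$ | $13/12$ | $65/54$ | $65/48$ |

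Since $u_n\ge(13/12)^{n-2}$, the iteration diverges. The example lies outside the hypotheses of [5], which require a shared norm.

The usual Euclidean cut also fails. At $x=(1,0)$ we have $\langle x-S_\pm x,x\rangle=-1/3$, so a cut with normal $x-S_\pm x$ discards the solution. Theorem 3.1 applies to this pair with $\kappa=9$ and $\ell=5/3$.

## 5. Conclusions

For Lipschitz pseudocontractions in $\mathbb R^d$, a shared $M$-norm is unnecessary. Approximate common solutions can be computed and selected at polynomial cost without knowing any of the norms. Under the demimetric inequality alone, different unknown norms force exponentially many evaluations at every fixed accuracy below $\varepsilon_*$, while every accuracy above $\varepsilon_*$ needs only a dimension-free number. The polynomial in Theorem 3.1 has high degree, and we do not propose the algorithm for practical use. Its optimal degree remains open.
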